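\documentclass{amsart}

\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\Pel}{\Pi^{\mathrm{el}}}
\newcommand{\tv}{d_{\mathrm{TV}}}
\newcommand{\RR}{\mathbb{R}}

\title[Empirical likelihood ABC with incompatible summaries]{Accuracy against acceptance rate for empirical likelihood ABC with incompatible summaries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The empirical likelihood ABC method of Chaudhuri, Ghosh, Nott and Pham reweights $m$ simulated summaries so that they average to the observed one, and it is run through a pseudo-marginal sampler. We study the target of this sampler when the observed summary is incompatible with the model. We assume that there are at least two summaries, that their density has a saddlepoint form with a smooth convex rate function of positive curvature, and that the best fitting parameter is unique and non-degenerate. The target then approaches the exact posterior given the summaries, in total variation, if and only if the largest probability $q$ of a non-zero likelihood tends to zero. This gives a Bernstein--von Mises theorem for all $m$ below an explicit threshold, including every fixed $m$ larger than the number of summaries. Since $q$ bounds the acceptance rate, no choice of $m$ makes the method both exact and able to move at a non-vanishing rate. For a Gaussian location model we find the error to first order as $q\to0$, for arbitrary $m$. It is at least a constant times $1/\log(1/q)$, and we determine the best constant. An example shows that convexity cannot be dropped.
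\end{abstract}

\maketitle

Approximate Bayesian computation (ABC) compares an observed summary statistic with summaries simulated from a model. A simulator is rarely correct, and it is common that no parameter value reproduces the observed summary. Following \citet{marin14}, the summary is then called incompatible with the model. The usual methods are known to behave irregularly in this case. Rejection ABC concentrates at a point that depends on the chosen distance \citep{frazier20}, and the synthetic likelihood posterior can be multimodal or otherwise non-Gaussian in the limit \citep{frazier21}.

\citet{cgnp18} proposed a method that needs neither a distance nor a normal approximation. At each parameter value it simulates $m$ summaries, finds the empirical likelihood weights \citep{owen01} that make their mean equal to the observed summary, and uses the geometric mean of the weights as a likelihood. They prove consistency for a correctly specified model and suggest that a Bernstein--von Mises theorem should hold under suitable conditions. In their stereological example they also try summaries that the model matches poorly. There the likelihood is usually zero and the sampler hardly moves. This raises two questions: what distribution is such a sampler aiming at, and would more replicates repair it?

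The later theory that we know of does not cover this situation. \citet{cgnp20} add an entropy term, prove consistency, and show that the posterior flattens as $m$ grows. They draw on \citet{ghosh19}, who study a false scalar constraint and find that one extreme observation takes an unusually large weight. In that work the constraint is feasible with high probability. With incompatible summaries feasibility is typically a rare event, and this rare event determines the target of the sampler. Feasibility by itself is a well studied matter of whether a random convex hull contains a given point. Large deviation thresholds for it appear in \citet{dyer92} and \citet{bonnet18}, exact Gaussian formulae in \citet{kabluchko20}, and general bounds through halfspace depth in \citet{hayakawa23}. To identify a posterior we need the mean of the likelihood, with relative error tending to zero.

In this article we obtain that mean for $r\ge2$ summaries with a regular saddlepoint density and a convex rate function. It leads to an unexpected conclusion. With incompatible summaries and any fixed $m>r$, the target is asymptotically the exact posterior given the summaries, even where the normal approximation to their density is wrong by an exponential factor. This remains true as $m$ grows for as long as feasibility remains rare, and no longer. Adding enough replicates to keep the acceptance rate away from zero therefore destroys the accuracy. For a Gaussian location model we quantify the conflict by a lower bound with a sharp constant.

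Section 1 defines the target and explains the mechanism. Section 2 states the assumptions and the main theorem, and Section 3 gives the lower bounds. Section 4 considers three examples and Section 5 discusses the scope of the results. Proofs are collected in the Appendix.

\section{The ABC empirical likelihood and its sampler}

For $s,x_1,\ldots,x_m\in\RR^r$ define
\[
l(s;x_1,\ldots,x_m)=\max\Big\{m\prod_{i=1}^m w_i^{1/m}~:~w_i\ge0,\ \sum_i w_i=1,\ \sum_i w_ix_i=s\Big\},
\]
with $l=0$ if the problem is infeasible. Up to the constant factor $m$, this is the likelihood of \citet{cgnp18}. It lies in $[0,1]$ and is unchanged by invertible affine maps of $\RR^r$. If $\psi$ is affine and positive at every $x_i$, the inequality of arithmetic and geometric means gives
\begin{equation}\label{eq:upper}
l\le\psi(s)_+\prod_{i=1}^m\psi(x_i)^{-1/m}.
\end{equation}
If $\bar x$ is the mean of the $x_i$, $x$ is in their convex hull and $0\le\epsilon\le1$, then
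\begin{equation}\label{eq:lower}
s=\epsilon\bar x+(1-\epsilon)x\quad\text{implies}\quad l\ge\epsilon,
\end{equation}
because there are feasible weights that are all at least $\epsilon/m$.

Let $S\in\RR^r$ be the summary of a data set of size $n$ simulated at $\theta\in\Theta\subset\RR^d$, and let $f_{n,\theta}$ be its density. Let $s_n$ be the observed summary and $\pi$ the prior density. Throughout, $r\ge2$ and $m=m_n\ge r+1$. For independent copies $S_1,\ldots,S_m$ of $S$, write $l=l(s_n;S_1,\ldots,S_m)$ and
\[
L_n(\theta)=E_\theta[l],\qquad q_n(\theta)=P_\theta(l>0),\qquad q_n=\sup_{\theta}q_n(\theta).
\]
The sampler of \citet{cgnp18} draws fresh replicates at each proposed parameter. As they point out, it is a pseudo-marginal Metropolis--Hastings algorithm \citep{beaumont03,andrieu09}. Its target and the exact posterior given the summary are, respectively,
\[
\Pel_n(d\theta)\propto L_n(\theta)\pi(\theta)\,d\theta,\qquad \Pi_n(d\theta)\propto f_{n,\theta}(s_n)\pi(\theta)\,d\theta .
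\]
A proposal with $l=0$ is rejected. Hence the acceptance probability is at most $q_n$, from every state and for every proposal distribution.

The reason why the two distributions can agree is geometric. Suppose that $s_n$ lies far outside the cloud of replicates. The cheapest way to put it in their convex hull is to leave $m-1$ replicates where they are, and to place the last one in the cone behind $s_n$ as seen from the cloud. The density decays quickly along this cone, so the last replicate falls very close to $s_n$. The cone thus acts as a narrow kernel at $s_n$, and its shape hardly changes over the range of the posterior. This picture breaks down when the cloud reaches $s_n$.

\section{Asymptotic properties under incompatibility}

Let $\Theta$ be compact and let $U\subset\RR^r$ be open and convex. We assume the following.
\begin{itemize}
\item[(A1)] (Rate function) A function $I(\theta,x)\ge0$ is twice continuously differentiable on a neighbourhood of $\Theta\times U$, and $\nabla_x^2I$ is positive definite. For each $\theta$ it vanishes at a point $x=\mu(\theta)$. The sets $\{(\theta,x)\in\Theta\times U:I(\theta,x)\le c\}$ are compact.
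\item[(A2)] (Saddlepoint density) For a continuous function $a>0$,
\[
f_{n,\theta}(x)=n^{r/2}a(\theta,x)e^{-nI(\theta,x)}\{1+o(1)\},
\]
uniformly on compact subsets of $\Theta\times U$.
\item[(A3)] (Tails) We have $\sup_\theta E_\theta|S-\mu(\theta)|=O(n^{-1/2})$. For every $c$ there is a compact $D\subset U$ with $\sup_\theta P_\theta(S\notin D)\le e^{-cn}$ for large $n$.
\item[(A4)] (Best fitting parameter) The $s_n$ lie in $U$ and converge to $s_*\in U$. The function $I(\cdot,s_*)$ has a unique minimiser $\theta_*$, which is interior to $\Theta$, and $H=\nabla_\theta^2I(\theta_*,s_*)$ is positive definite. The prior density is bounded, and is continuous and positive at $\theta_*$.
\end{itemize}
Assumption (A2) is the classical form of the density of a sample mean \citep{daniels54}. In Section 4 we check the assumptions for moments and for quartiles of a normal sample. The sequence $s_n$ is treated as given, so the results apply to each realisation of the data for which the hypotheses hold.

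Define
\[
y_n(\theta)=nI(\theta,s_n),\qquad y_n=\min_\theta y_n(\theta)=y_n(\hat\theta_n).
\]
We call the summaries \emph{incompatible} if $y_n\to\infty$. This includes fixed misspecification, where $I_*=I(\theta_*,s_*)>0$ and $y_n\sim nI_*$. It also includes the case where $s_n$ misses the model by a number of standard errors that grows arbitrarily slowly.

Let $p(v)=e^{-v}/\sqrt v$. Below, $c$ and $C$ denote positive constants that may change from line to line, and $\asymp$ denotes equality up to such constants.

\begin{lemma}\label{lem:half}
Assume (A1)--(A4). For all large $n$, all $\theta$, all closed halfspaces $\mathcal H$ and all $1\le v\le2\max_{\theta'}y_n(\theta')$, the following hold. If $nI(\theta,\cdot)\ge v$ on $\mathcal H\cap U$, then $P_\theta(S\in\mathcal H)\le Cp(v)$. If $nI(\theta,\cdot)\le v$ somewhere on $\mathcal H\cap U$, then $P_\theta(S\in\mathcal H)\ge cp(v)$.
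\end{lemma}

In a given direction, then, the cloud of replicates extends to about the level $nI=b$, where $b=b(m)$ solves $mp(b)=1$. Since $m\ge3$, we have $1<b<\log m$. For $y>b$ put
\begin{equation}\label{eq:N}
\Delta=y-b,\qquad\alpha=1-\frac1m,\qquad N(y,m)=me^{-y}y^{-r/2-\alpha}\Big(\frac b\Delta\Big)^{(r-1)/2}.
\end{equation}
The next lemma is the main estimate. It places no restriction on $m$ beyond $\Delta\to\infty$.

\begin{lemma}\label{lem:main}
Assume (A1)--(A4). Let $\theta_n\in\Theta$, $y=y_n(\theta_n)$ and $\delta_n=s_n-\mu(\theta_n)$. Suppose that, along a subsequence, $\Delta\to\infty$ and the four quantities $\theta_n$, $\delta_n/|\delta_n|$, $b/y$ and $1/m$ converge. Then $L_n(\theta_n)/N(y,m)$ converges along it to a number in $(0,\infty)$. This number depends on $(\theta_n,m_n)$ only through the four limits.
\end{lemma}

\begin{lemma}\label{lem:unif}
Under (A1)--(A4) there is a constant $A_0$ such that, for all $n$, $\theta$ and $m$ with $y=y_n(\theta)\ge b+A_0$,
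\[
cN(y,m)\le L_n(\theta)\le CN(y,m),\qquad ce^{-\Delta}\Delta^{-2r}\le q_n(\theta)\le Ce^{-\Delta}.
\]
\end{lemma}

\begin{theorem}\label{thm:main}
Assume (A1)--(A4), $r\ge2$ and $y_n\to\infty$. For any sequence $m_n\ge r+1$, the following are equivalent:
\begin{itemize}
\item[(a)] $\tv(\Pel_n,\Pi_n)\to0$;
\item[(b)] $m_n=o(\sqrt{y_n}\,e^{y_n})$;
\item[(c)] $q_n\to0$.
\end{itemize}
When they hold, the law of $\sqrt n(\theta-\hat\theta_n)$ under $\Pel_n$ converges in total variation to $\mathcal N(0,H^{-1})$. If instead $m_n/(\sqrt{y_n}\,e^{y_n})\to\infty$, then $\tv(\Pel_n,\Pi_n)\to1$.
\end{theorem}

\section{Lower bounds on cost and error}

Theorem \ref{thm:main} limits what can be achieved by tuning the sampler.

\begin{corollary}\label{cor:cost}
Under the assumptions of Theorem \ref{thm:main}, the following hold for any choice of $m_n$ and of the proposal.
\begin{itemize}
\item[(i)] If the acceptance rate is bounded away from zero, then $\liminf_n\tv(\Pel_n,\Pi_n)>0$.
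\item[(ii)] For large $n$, the expected number of data sets simulated up to the first accepted move is at least $c\sqrt{y_n}\,e^{y_n}$.
\item[(iii)] Under (b), proposing from the prior and accepting with probability $l$ yields an exact draw from $\Pel_n$. For large $n$ it uses at most $Cn^{d/2}y_n^{r+1/2}e^{y_n}$ data sets on average.
\end{itemize}
\end{corollary}

Under fixed misspecification, both (ii) and (iii) are $e^{nI_*+o(n)}$, so the exponent in (ii) is sharp.

To quantify (i) we use the Gaussian location model. Let $1\le d<r$ and $S\sim\mathcal N((\theta,0),I_r)$, with a flat prior on $\theta\in\RR^d$. There is no sample size here, and we drop the index $n$. Let $y$ be half the squared distance from the observed summary $s$ to $\RR^d\times\{0\}$, and let $\Delta=y-b(m)$. Put
\[
c_d=\frac{(d/2)^{d/2}e^{-d/2}}{\Gamma(d/2)}.
\]

\begin{theorem}\label{thm:gauss}
In the Gaussian location model, consider any sequence of pairs $(s,m)$ with $m\ge r+1$ and $q\to0$. Then $\log(1/q)\sim\Delta$ and
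\[
\tv(\Pel,\Pi)\sim c_d\left\{\frac{r-1}{2\Delta}+\frac{r/2+1-1/m}{y}\right\}.
\]
In particular,
\begin{equation}\label{eq:trade}
\tv(\Pel,\Pi)\ge\frac{(r-1)c_d/2-o(1)}{\log(1/q)},
\end{equation}
and the constant is attained by the sequences with $\Delta=o(y)$.
\end{theorem}

Along such sequences, an error of at most $\epsilon$ thus forces an acceptance rate of at most $\exp[-\{(r-1)c_d/2-o(1)\}/\epsilon]$, however many replicates are used.

\section{Illustrative examples}

The first two examples use the $\mathcal N(\theta,1)$ model and two of the choices of summary in Table 1 of \citet{cgnp18}. We restrict $\theta$ to a compact interval that has $\theta_*$ in its interior.

\subsection{Two raw moments}
Let $S$ consist of the first two raw moments. Take $U=\{x:x_2>x_1^2\}$ and write $v=x_2-x_1^2$. The sample mean is normal and is independent of the sample variance, which has a scaled chi-squared law. Stirling's formula gives (A2) with
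\[
I(\theta,x)=\tfrac12(x_1-\theta)^2+\tfrac12(v-1-\log v).
\]
This is an affine function of $x$ plus $-\frac12\log(x_2-x_1^2)$, so its Hessian is positive definite and (A1) holds. Normal and chi-squared tail bounds give (A3). Suppose the data are independent and identically distributed, with variance $v_o\ne1$ in $(0,\infty)$. Then (A4) holds almost surely, with $I_*=(v_o-1-\log v_o)/2>0$. By Theorem \ref{thm:main}, three replicates already give an asymptotically exact target.

\subsection{Three quartiles}
Let $n$ be a multiple of four and let $S$ consist of the order statistics of ranks $n/4$, $n/2$ and $3n/4$. On $U=\{x_1<x_2<x_3\}$ put $D_j=\Phi(x_{j+1}-\theta)-\Phi(x_j-\theta)$, where $x_0=-\infty$ and $x_4=\infty$. The density is proportional to $D_3\prod_{j=0}^3D_j^{n/4-1}\prod_{j=1}^3\phi(x_j-\theta)$. Stirling's formula gives (A2) with
\[
I(\theta,x)=-\frac14\sum_{j=0}^3\log(4D_j).
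\]
Each $-\log D_j$ is convex \citep{prekopa73}. For $j\le2$ its second derivative in $x_{j+1}$ is positive, because $\phi(t)+t\{\Phi(t)-\Phi(u)\}>\phi(u)\ge0$ for $-\infty\le u<t$. A null vector of $\nabla_x^2I$ must therefore vanish coordinate by coordinate, and (A1) follows. The bound $f_{n,\theta}(x)\le Cn^{3/2}e^{-(n-4)I}\prod_j\phi(x_j-\theta)$ gives (A3).

Theorem \ref{thm:main} applies whenever the observed quartiles converge to a point of $U$ that is not a translate of the standard normal quartiles. The target concentrates at the value of $\theta$ that maximises the product of the four spacings $D_j$.

\subsection{A rate function that is not convex}
Let $X\sim\mathcal N((\theta,0),I_2/n)$, with a uniform prior on $[-1,1]$. Let $\chi$ be smooth and compactly supported in $(1,\infty)$, with $\chi(1.1)=36$. Take $S=(X_1,X_2+\chi(X_1))$, $s_n=(0,2)$ and a fixed $m\ge3$. Then
\[
I(\theta,x)=\tfrac12(x_1-\theta)^2+\tfrac12\{x_2-\chi(x_1)\}^2,
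\]
and all the assumptions hold except for positive definiteness of $\nabla_x^2I$. Moreover $y_n=2n$, and $\Pi_n$ concentrates at zero.

Feasibility requires a replicate with $X_1\le0$, and also a replicate with $X_1>1$ or $X_2\ge2$. Hence $q_n\to0$, and $L_n(\theta)\le2me^{-0.405n}$ for $|\theta|\le0.1$.

Now let $|\theta-0.5|\le0.01$. Consider the event that one copy of $X$ falls in a small fixed disc around $(-0.1,0)$, one in such a disc around $(1.1,0)$, and the others in such a disc around $(\theta,0)$. Its probability is at least $e^{-0.37n}$ for large $n$. On this event $l\ge c$, since $(0,2)$ is interior to the triangle with vertices $(-0.1,0)$, $(1.1,36)$ and $(\theta,0)$. It follows that $\Pel_n(|\theta|\le0.1)\to0$. Thus (b) and (c) hold, while $\tv(\Pel_n,\Pi_n)\to1$.

\section{Discussion}

Under our assumptions, the accuracy of the target and the slowness of the sampler have a common cause, which is that feasibility is rare. In this sense the slow mixing that \citet{cgnp18} met with poorly matched summaries cannot be tuned away. Their particular summaries include sample extremes, which (A2) does not cover.

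Exactness here means agreement with the posterior of a misspecified model, and does not imply frequentist coverage. If $\sqrt n(s_n-s_*)$ is asymptotically $\mathcal N(0,V)$, the delta method gives $\sqrt n(\hat\theta_n-\theta_*)$ the asymptotic variance $H^{-1}BVB^TH^{-1}$, where $B=\nabla_\theta\nabla_x^TI(\theta_*,s_*)$. The normal limit in Theorem \ref{thm:main} thus supports a sandwich correction of the kind those authors envisaged.

We have not treated compatible summaries, a single summary, discrete summaries, or the entropy-adjusted likelihood of \citet{cgnp20}. The bound \eqref{eq:trade} is proved only for the Gaussian location model.

\section*{Appendix}

Put $c_0=1+2\sup_{n,\theta}I(\theta,s_n)$. Fix a compact convex $D\subset U$ whose interior contains $\{x:\min_\theta I(\theta,x)\le c_0\}$, and for which $\sup_\theta P_\theta(S\notin D)\le e^{-(c_0+1)n}$ when $n$ is large. On $\Theta\times D$ the eigenvalues of $\nabla_x^2I$ are $\asymp1$. Hence on this set $I\asymp|x-\mu(\theta)|^2$ and $|\nabla_xI|\asymp|x-\mu(\theta)|$. By the implicit function theorem, $\mu$ is continuously differentiable.

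\bigskip

\noindent{\it Proof of Lemma \ref{lem:half}.}
By translating $\mathcal H$, we may assume that $\mathcal H=\{x:\nabla_xI(\theta,x_0)^T(x-x_0)\ge0\}$ with $nI(\theta,x_0)=v$. We must show that its probability is $\asymp p(v)$. Write $x=x_0+u/\sqrt n$, and let $u_1\ge0$ be the component of $u$ along the gradient. On $\mathcal H\cap D$, Taylor's theorem gives $nI(\theta,x)-v\asymp\sqrt v\,u_1+|u|^2$. The set $D$ contains all points with $|u|\le1$ when $n$ is large. Integrating (A2) gives $P_\theta(S\in\mathcal H\cap D)\asymp e^{-v}/\sqrt v$. Finally, $P_\theta(S\notin D)\le p(v)$ because $v\le c_0n$.\hfill$\square$

\bigskip

\noindent{\it Coordinates and a preliminary bound.}
Fix a large $n$ and a $\theta$ with $y=y_n(\theta)\ge2$. Put
\[
\delta=s_n-\mu(\theta),\qquad\lambda=\nabla_xI(\theta,s_n),\qquad\kappa=\lambda^T\delta/I(\theta,s_n).
\]
By convexity $1\le\kappa\le C$. Choose a linear isometry $O$ from $\RR^{r-1}$ onto $\lambda^\perp$, and write
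\[
x=s_n-R\delta-|\delta|O\xi,\qquad J_n(R,\xi)=I(\theta,x)/I(\theta,s_n),
\]
with $J_n=\infty$ if $x\notin U$. In these coordinates $s_n$ is the origin, $\mu(\theta)$ is $(1,0)$, and $nI=yJ_n$. The angle between $\delta$ and $\lambda^\perp$ is bounded below, so the Hessian of $J_n$ has eigenvalues $\asymp1$ on $D$. Moreover
\begin{equation}\label{eq:convex}
J_n(0)=1,\qquad\nabla J_n(0)=(-\kappa,0),\qquad J_n(R,\xi)\ge1-\kappa R.
\end{equation}
On $D$, a replicate $(R,\xi)$ has density
\begin{equation}\label{eq:dens}
y^{r/2}a_n(x)e^{-yJ_n}\{1+o(1)\},\qquad a_n(x)=a(\theta,x)\frac{|\delta|^{r-1}\lambda^T\delta}{|\lambda|\,I(\theta,s_n)^{r/2}}\asymp1.
\end{equation}
From (A3) and Lemma \ref{lem:half} we have $E|(R-1,\xi)|\le Cy^{-1/2}$ and
\begin{equation}\label{eq:tail}
P(R\le\tfrac12)\le Ce^{-cy},\qquad P(R\le-t)\le Cp(y)e^{-ty}\quad(0\le t\le1).
\end{equation}
Feasibility requires $R_i\le0$ for some $i$, and so
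\begin{equation}\label{eq:q}
q_n(\theta)\le Cmp(y).
\end{equation}

Put $k=m-1$ and $W=\prod_{i\le k}\max(R_i,1/y)^{-1/m}$. By \eqref{eq:tail}, each moment of $1/\max(R,1/y)$ is bounded. By independence and Jensen's inequality, so is each moment of $W$, uniformly in $m$. Also $E|\log W|\le2E|R-1|+P(R\le\frac12)\log y$, so $W\to1$ in probability as $y\to\infty$.

Let $\rho_*=(-\min_{i\le m}R_i)_+$. Taking $\psi=R+\rho_*+1/y$ in \eqref{eq:upper} gives $l\le(\rho_*+1/y)y^{1/m}W$. Since also $l\le1$,
\begin{equation}\label{eq:crude}
l\le y^{-\alpha}\{1+y\min(\rho_*,1)\}(1+W).
\end{equation}
Let $\mathcal M$ be the event $R_m=\min_iR_i<0$. By symmetry, $E[l^j]=mE[l^j;\mathcal M]$ for $j=1,2$. On $\mathcal M$ we have $\rho_*=-R_m$, and $R_m$ is independent of $W$. Hence \eqref{eq:tail}, \eqref{eq:crude} and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:event}
mE[l^j;\mathcal M\cap\mathcal E]\le Cmp(y)y^{-j\alpha}P(\mathcal E)^{1/2},\qquad j=1,2,
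\end{equation}
for every event $\mathcal E$ determined by the first $k$ replicates.

Finally, $mp(y)=e^{-\Delta}\sqrt{b/y}$, where $\Delta=y-b$ may have either sign. If $\Delta>0$, then $y/b\le1+\Delta$, and therefore
\begin{equation}\label{eq:compare}
\frac{e^{-\Delta}}{\sqrt{1+\Delta}}\le mp(y)\le e^{-\Delta},\qquad mp(y)y^{-\alpha}\le(1+\Delta)^{r-1}N(y,m).
\end{equation}
If $\Delta\le0$, then $e^{|\Delta|}\le mp(y)\le e^{|\Delta|}\sqrt{1+|\Delta|}$. Thus $mp(y)\to0$ exactly when $\Delta\to\infty$, and $mp(y)\to\infty$ exactly when $\Delta\to-\infty$.

\bigskip

\noindent{\it Proof of Lemma \ref{lem:main}.}
The quantities $\lambda/|\delta|$ and $I(\theta_n,s_n)/|\delta|^2$ converge. This follows from continuity if $\lim\delta\ne0$, and from Taylor's theorem at $\mu(\theta_n)$ otherwise. We can therefore choose $O$ to converge, with a limit determined by that of $\lambda/|\lambda|$. Then $\kappa\to\kappa_*$ and $a_n(s_n)\to a_*>0$. Also $J_n$ converges to a convex function $J$ with positive definite Hessian, locally uniformly with two derivatives on the domain of $J$. If $\delta\to0$, then $J$ is quadratic on all of $\RR^r$. All these objects are determined by the limits of $\theta_n$ and $\delta_n/|\delta_n|$.

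\smallskip
{\it Step 1: the level sets seen from the observed summary.}
For $0<\beta<1$ let $\sigma(\beta)=\sqrt{\beta/(1-\beta)}$ and
\[
K_n(\beta)=\{\xi/R:J_n(R,\xi)\le\beta\}\subset\RR^{r-1}.
\]
By \eqref{eq:convex}, $R>0$ on this level set, so $K_n(\beta)$ is compact and convex. We claim that if $\beta_n\to\beta\in[0,1]$, then
\begin{equation}\label{eq:K}
K_n(\beta_n)/\sigma(\beta_n)\to K
\end{equation}
in Hausdorff distance. Here $K$ is a convex body that has $0$ in its interior and depends only on $J$ and $\beta$.

If $0<\beta<1$, the level sets themselves converge to $\{J\le\beta\}$, and the claim follows. If $\beta=0$, then $\beta_n^{-1/2}[\{J_n\le\beta_n\}-(1,0)]$ converges to the ellipsoid $\{u:u^T\nabla^2J(1,0)u\le2\}$, and $K$ is its projection on the $\xi$ coordinates.

If $\beta=1$, put $\eta=1-\beta_n$ and $\Sigma=\nabla_\xi^2J(0)$. For $\zeta\ne0$, the convex functions
\[
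t\mapsto\eta^{-1}\{J_n(\eta t,\sqrt\eta\,t\zeta)-1\}
\]
converge locally uniformly to $-\kappa_*t+t^2\zeta^T\Sigma\zeta/2$. Their minima over $t>0$ therefore converge to $-\kappa_*^2/(2\zeta^T\Sigma\zeta)$. Now $\zeta\in\sqrt\eta K_n(\beta_n)$ if and only if the minimum is at most $-1$. So $\zeta$ is eventually in this set if $\zeta^T\Sigma\zeta<\kappa_*^2/2$, and eventually outside it if $\zeta^T\Sigma\zeta>\kappa_*^2/2$. By convexity, \eqref{eq:K} holds with $K=\{\zeta^T\Sigma\zeta\le\kappa_*^2/2\}$.

Applying \eqref{eq:K} to subsequences shows also that, for large $n$ and all $\beta\in(0,1)$, the set $K_n(\beta)$ lies in the ball of radius $C\sigma(\beta)$.

\smallskip
{\it Step 2: a typical event for the first $k$ replicates.}
Put $\sigma=\sigma(b/y)=\sqrt{b/\Delta}$, $Z_i=\xi_i/(\sigma R_i)$ and $M=\max_{i\le k}|Z_i|$. For $0\le t\le\Delta/2$ we have $\sigma((b+t)/y)\le\sigma\sqrt{2(1+t)}$. By Step 1, for a suitable $C$ the $2(r-1)$ halfspaces $\{\pm\xi^{(j)}\ge C\sigma\sqrt{1+t}\,R\}$ miss the set $\{yJ_n\le b+t\}$. Since $mp(b+t)\le e^{-t}$, Lemma \ref{lem:half} gives, for some $C_1$,
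\[
P\Big(\min_{i\le k}R_i>0,\ M>C_1\sqrt{1+t}\Big)\le Ce^{-t},\qquad0\le t\le\Delta/2.
\]
By \eqref{eq:convex}, $yJ_n\ge b+\Delta/2$ on the halfspace $\{R\le\Delta/(2\kappa y)\}$. Hence the event
\[
G=\Big\{\min_{i\le k}R_i\ge\frac{\Delta}{2\kappa y},\ M\le C_1\sqrt{1+\Delta/2}\Big\}
\]
satisfies $P(G^c)\le Ce^{-\Delta/2}$, and each moment of $M1_G$ is bounded. On $G$, the event $l>0$ implies $\mathcal M$. By \eqref{eq:event} and \eqref{eq:compare},
\begin{equation}\label{eq:restrict}
L_n(\theta_n)=mE[l;G]+o(N(y,m)).
\end{equation}

\smallskip
{\it Step 3: the likelihood of the projected replicates.}
For $\zeta\in\RR^{r-1}$ let $\ell(\zeta)=l(\zeta;Z_1,\ldots,Z_k)$, and let $T=\int\ell(\zeta)^\alpha d\zeta\le CM^{r-1}$. We show that $T$ converges in distribution to a positive variable $T_*$ whose law is determined by the four limits.

Suppose first that $m$ is eventually constant. By \eqref{eq:dens} and tightness, $\sqrt y(R_i-1,\xi_i)$ converges to a centred normal vector with precision $\nabla^2J(1,0)$. Also $\sigma\sqrt y\to\sqrt b$. So the $Z_i$ converge to $k\ge r$ independent non-degenerate normal vectors in $\RR^{r-1}$, whose hull has non-empty interior almost surely. At such a configuration, $\ell(\zeta)$ is continuous in the $Z_i$ for every $\zeta$ off the boundary of the hull. By bounded convergence $T$ is continuous there too, and the continuous mapping theorem applies.

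Suppose next that $m\to\infty$. Put $t=\sqrt{\min(b,\Delta)}\to\infty$. Since $t=o(b)$ and $t=o(\Delta)$, Step 1 shows that both sets $K_n((b\pm t)/y)/\sigma$ converge to the same $K$. Let $h_K$ be its support function, $u$ a unit vector and $\epsilon>0$. For large $n$, the halfspace $\{u^T\xi\ge\sigma(h_K(u)+\epsilon)R\}$ misses $\{yJ_n\le b+t\}$. With $-\epsilon$ in place of $\epsilon$, it meets $\{yJ_n\le b-t\}$. By Lemma \ref{lem:half}, the expected numbers of replicates in these two halfspaces tend to $0$ and to $\infty$. Thus $\max_iu^TZ_i\to h_K(u)$ in probability for each $u$. Hence the hull of the $Z_i$ converges to $K$ in probability. This is a limit shape of the kind studied by \citet{davis88}.

Since $\sigma\sqrt y\ge\sqrt b\to\infty$, we have $Z_1\to0$ in probability. As $M$ is tight, $k^{-1}\sum_i|Z_i|\to0$ in probability as well. Let $\|\zeta\|_K=\sup_uu^T\zeta/h_K(u)$. By \eqref{eq:lower}, $\ell(\zeta)\ge(1-\|\zeta\|_K)_+-o_P(1)$. For the reverse inequality, use \eqref{eq:upper} with $\psi(z)=h_K(u)+2\epsilon-u^Tz$. With probability tending to one, $\psi(Z_i)\ge\epsilon$ for all $i$, so the geometric mean of the $\psi(Z_i)$ tends to $h_K(u)+2\epsilon$. Optimising over $u$ and $\epsilon$ gives $\ell(\zeta)\to(1-\|\zeta\|_K)_+$ in probability. By bounded convergence, $T\to\mathrm{vol}(K)/r$ in probability.

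\smallskip
{\it Step 4: the last replicate.}
On $G$, write $(R_m,\xi_m)=-\rho(1,\sigma\zeta)$ with $\rho>0$. The Jacobian is $(\rho\sigma)^{r-1}$. Given positive weights $w$ with sum one, put $v_i=w_iR_i/(w_m\rho)$ for $i\le k$. The constraints on $w$ become
\[
\sum_iv_i=1,\qquad\sum_iv_iZ_i=\zeta,\qquad w_m=\Big(1+\rho\sum_iv_i/R_i\Big)^{-1}.
\]
For large $n$ we have $R_i\ge1/y$ on $G$, so the objective equals $mk^{-\alpha}w_m\rho^\alpha W(k\prod_iv_i^{1/k})^\alpha$. Therefore
\begin{equation}\label{eq:reduce}
\frac{mk^{-\alpha}\rho^\alpha W\ell(\zeta)^\alpha}{1+2\kappa y\rho/\Delta}\le l\le mk^{-\alpha}\rho^\alpha W\ell(\zeta)^\alpha.
\end{equation}
The factor $mk^{-\alpha}$ lies in $[1,2]$ and converges.

The event $S_m\notin D$ contributes at most $me^{-(c_0+1)n}=o(N(y,m))$ to \eqref{eq:restrict}. On $D$, substitute $\rho=t/y$. By \eqref{eq:convex} and \eqref{eq:dens}, the density of the last replicate is at most $Cy^{r/2}e^{-y-t}$. For bounded $t$ and $\zeta$, since $\sigma^2/y\le1/\Delta$,
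\[
yJ_n\{-(t/y)(1,\sigma\zeta)\}=y+\kappa t+O\{(1+\sigma^2)/y\}=y+\kappa_*t+o(1).
\]
It follows that $L_n(\theta_n)=N(y,m)\{mk^{-\alpha}E[Y_n]+o(1)\}$, where
\[
Y_n=1_GW\int\!\!\int_0^\infty t^{r-1+\alpha}\ell(\zeta)^\alpha e_n(t,\zeta)\,dt\,d\zeta .
\]
Here $0\le e_n\le Ce^{-t}$, and $e_n\to a_*e^{-\kappa_*t}$ uniformly on $G$ and on bounded sets of $(t,\zeta)$. Since $M$ is tight and $W\to1$, Step 3 shows that $Y_n$ converges in distribution to $a_*\Gamma(r+\alpha)\kappa_*^{-r-\alpha}T_*$, with $\alpha$ at its limit. The bound $Y_n\le C1_GWM^{r-1}$ shows that $E[Y_n^2]$ is bounded. So the expectations converge too, and their limit is positive and finite.\hfill$\square$

\bigskip

\noindent{\it Proof of Lemma \ref{lem:unif}.}
If the first assertion failed, there would be a sequence of $(n,\theta,m)$ with $\Delta\to\infty$ along which $L_n(\theta)/N(y,m)$ tends to $0$ or $\infty$. Since $y\le c_0n$, necessarily $n\to\infty$. A subsequence then satisfies the hypotheses of Lemma \ref{lem:main}, which is a contradiction.

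The upper bound for $q_n(\theta)$ follows from \eqref{eq:q} and \eqref{eq:compare}. For the lower bound, \eqref{eq:event} and \eqref{eq:compare} give
\[
q_n(\theta)\ge\frac{(E[l])^2}{E[l^2]}\ge\frac{cN(y,m)^2}{mp(y)y^{-2\alpha}}\ge\frac{cmp(y)}{(1+\Delta)^{2(r-1)}}\ge ce^{-\Delta}\Delta^{-2r}.
\]
\hfill$\square$

\bigskip

\noindent{\it Proof of Theorem \ref{thm:main}.}
Write $\theta=\hat\theta_n+h/\sqrt n$. By (A4), $\hat\theta_n\to\theta_*$ and $y_n(\theta)-y_n\to h^THh/2$ locally uniformly. Moreover $y_n(\theta)-y_n\ge c|h|^2$ on all of $\Theta$ for large $n$. By (A2) and dominated convergence, the law of $h$ under $\Pi_n$ converges in total variation to $\mathcal N(0,H^{-1})$.

Put $\Delta_n=y_n-b$. Condition (b) says that $\Delta_n\to\infty$, and the hypothesis of the last assertion says that $\Delta_n\to-\infty$. By passing to subsequences, it suffices to consider three cases.

\smallskip
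{\it Case 1: $\Delta_n\to\infty$.}
Lemma \ref{lem:unif} gives (c). Pass to a subsequence along which $\hat\theta_n$ satisfies the hypotheses of Lemma \ref{lem:main}. For fixed $h$, the sequence $\theta=\hat\theta_n+h/\sqrt n$ has the same four limits. Indeed $y$ changes by $O(1)$ and $\delta_n$ changes by $O(n^{-1/2})$, whereas $|\delta_n|\asymp\sqrt{y_n/n}$. Hence
\[
L_n(\theta)/N(y_n,m)\to c_*e^{-h^THh/2},
\]
with $c_*>0$ independent of $h$. The function $e^yN(y,m)$ decreases in $y$, so by Lemma \ref{lem:unif} this ratio is at most $Ce^{-c|h|^2}$. Dominated convergence gives the normal limit for $\Pel_n$, and hence (a).

\smallskip
In the other two cases $\Delta_n$ is bounded above, and (c) fails. To see this, fix $A\ge\max(A_0,\sup_n\Delta_n)$. The increments of $b(m)$ are less than one and $y_n\to\infty$. So for large $n$ there is $m'\in[r+1,m]$ with $y_n-b(m')\in[A,A+1]$. With $m'$ replicates, Lemma \ref{lem:unif} bounds $q_n(\hat\theta_n)$ away from zero, and further replicates can only increase it. It remains to examine the total variation distance.

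\smallskip
{\it Case 2: $\Delta_n$ has a finite limit.}
For $A>\max(A_0,\lim\Delta_n,1)$, consider the shell $\{\theta:A\le y_n(\theta)-b\le A+1\}$. Its probability under $\Pi_n$ has a positive limit. By Lemma \ref{lem:unif} and (A2), on this shell and for large $n$,
\[
\frac{d\Pel_n}{d\Pi_n}(\theta)\asymp B_nA^{-(r-1)/2},
\]
where $B_n$ and the implied constants do not depend on $A$. If (a) held, each shell would eventually contain a point where the left side lies in $[1/2,2]$. As $r\ge2$, this is impossible for two values of $A$ whose ratio is large enough. So (a) fails.

\smallskip
{\it Case 3: $\Delta_n\to-\infty$.}
Put $u_n=\min\{1,(b-y_n)/y_n\}$, so that $u_ny_n\to\infty$. We show that for every $h_0$ and all large $n$,
\begin{equation}\label{eq:flat}
cu_n\le L_n(\theta)\le Cu_n\qquad(|h|\le h_0),
\end{equation}
with $c$ and $C$ independent of $h_0$. For $h_1<h_0$ this gives $\limsup\Pel_n(|h|\le h_1)\le C(h_1/h_0)^d$. Letting $h_0\to\infty$ shows that $\Pel_n(|h|\le h_1)\to0$, and so $\tv(\Pel_n,\Pi_n)\to1$.

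In \eqref{eq:flat} we have $y=y_n(\theta)=y_n+O(1)$. The upper bound is trivial if $b\ge2y_n$. Otherwise \eqref{eq:tail} gives $P(\rho_*\ge t)\le Ce^{b-y_n-ty}$ for $0<t\le1$. Hence $1+y\min(\rho_*,1)$ has $L^2$ norm at most $C(b-y_n)$. Also $y^{-\alpha}\le2/y$, because $y\le b\le m$. The upper bound now follows from \eqref{eq:crude}.

For the lower bound we use Theorem 14 of \citet{hayakawa23}, in the following form. If every closed halfspace containing a point of $\RR^r$ has probability at least $\varrho>0$, then the hull of $\lceil3r/\varrho\rceil$ independent draws contains the point with probability at least $1/2$. By splitting the sample into blocks, the hull of $m$ draws contains it with probability tending to one if $m\varrho\to\infty$.

Let $\epsilon=c_1u_n$ for a small constant $c_1$. Take a regular simplex circumscribed about the ball with centre $s_n$ and radius $2\epsilon|\delta|$. At its vertices, for large $n$,
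\[
nI\le y(1+C\epsilon)\le v:=y_n(1+u_n/2).
\]
Since $b-v\ge(b-y_n)/2\to\infty$, we have $mp(v)\to\infty$. By Lemma \ref{lem:half} and the result just quoted, the hull contains all the vertices, and hence the ball, with probability tending to one. By (A3), the mean $\bar S$ of the replicates satisfies $|\bar S-s_n|\le2|\delta|$ with probability tending to one. On these two events $s_n+\epsilon(s_n-\bar S)$ is in the hull, and \eqref{eq:lower} gives $l\ge\epsilon/(1+\epsilon)$. This proves \eqref{eq:flat}.\hfill$\square$

\bigskip

\noindent{\it Proof of Corollary \ref{cor:cost}.}
The acceptance probability is at most $q_n$, so (i) follows from Theorem \ref{thm:main} applied to subsequences. Each iteration simulates $m$ data sets, and $m/q_n\ge c/p(y_n)$ by \eqref{eq:q}. This gives (ii). The expected cost in (iii) is $m/\int L_n\pi$. By Lemma \ref{lem:unif}, $\int L_n\pi\ge cn^{-d/2}N(y_n,m)\ge cn^{-d/2}me^{-y_n}y_n^{-r-1/2}$.\hfill$\square$

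\bigskip

\noindent{\it Proof of Theorem \ref{thm:gauss}.}
By affine invariance, the law of $l$ depends only on $m$ and on the distance $\tau$ from $s$ to the mean of $S$. We may thus take the $S_i=(S_i',S_i'')\in\RR\times\RR^{r-1}$ to be standard normal, and $s=(\tau,0)$. Put $y=\tau^2/2$ and $\Lambda(y)=e^yE[l]$.

When $y\to\infty$, the preceding results apply after dividing all points by $\sqrt n$, with $n=\lceil y\rceil$. Here $J_n=(R-1)^2+|\xi|^2$, and $K_n(\beta)$ is exactly the ball of radius $\sigma(\beta)$. So the limit in Lemma \ref{lem:main} depends only on the limit of $1/m$.

The hypothesis $q\to0$ forces $y\to\infty$, since for bounded $y$ the first $r+1$ replicates alone surround $s$ with probability at least $c$. It then forces $\Delta\to\infty$, as in the proof of Theorem \ref{thm:main}. Lemma \ref{lem:unif} now gives $\log(1/q)\sim\Delta$.

Put $\gamma=(r-1)/(2\Delta)+(r/2+\alpha)/y\asymp1/\Delta$. The main task is to show that, as $\Delta\to\infty$,
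\begin{equation}\label{eq:slope}
\log\Lambda(y+h)-\log\Lambda(y)=-h\gamma+o(1/\Delta),
\end{equation}
uniformly in $m$ and $h\in[0,1]$. This amounts to differentiating the asymptotic formula of Lemma \ref{lem:main}, which we justify by a convexity argument.

\smallskip
{\it Step 1: rescaling.}
Take any sequence of $(y_0,m)$ with $\Delta_0=y_0-b\to\infty$, along which $\alpha$ and $\omega=\Delta_0/y_0$ converge. Put $\tau_0=\sqrt{2y_0}$ and $\tau(x)=\tau_0+x\Delta_0/\tau_0$ for $|x|\le1/2$. In this range $\tau\asymp\tau_0$, and $\tau^2/2-b$ lies between $\Delta_0/2$ and $2\Delta_0$. By Lemma \ref{lem:main}, with $\alpha$ and $\omega$ at their limits,
\begin{equation}\label{eq:Q}
\frac{\Lambda(\tau(x)^2/2)}{\Lambda(y_0)}\to Q(x)=\Big(1+\frac{\omega x}2\Big)^{-r-2\alpha}\Big(1+x+\frac{\omega x^2}4\Big)^{-(r-1)/2}.
\end{equation}
Note that $Q'(0)=-\lim\gamma\Delta_0$, where $\gamma$ is evaluated at $y_0$.

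Define $G$, $W$, $M$ and $\sigma$ as before, at the single value $\tau_1=\tau(-1/2)$. Put $\Lambda_G(\tau)=e^{\tau^2/2}mE[l;G]$. On $G$ we have $\tau-S_i'\ge c\Delta_0/\tau_0$ for all $i\le k$ and all $\tau$ in the range. Since $P(G^c)\le Ce^{-\Delta_0/4}$, the bounds \eqref{eq:event} and \eqref{eq:compare} give, uniformly in the range,
\begin{equation}\label{eq:LG}
\Lambda_G(\tau)=\Lambda(\tau^2/2)\{1+o(1/\Delta_0)\}.
\end{equation}

\smallskip
{\it Step 2: approximate convexity.}
We represent the level sets of $l$ as moving linear images of fixed convex sets, an idea of \citet{rogers58}. Work on $G$, write $S_m=(\tau+v,\eta)$, and put $u_i=w_i/w_m$. For $t>0$, we have $l>t$ if and only if $v=v_u(\tau):=\sum_{i\le k}u_i(\tau-S_i')$ for some $u$ in
\[
\mathcal C(t,\eta)=\Big\{u\in(0,\infty)^k:\ m\prod_iu_i^{1/m}>t\Big(1+\sum_iu_i\Big),\ \sum_iu_iS_i''=-\eta\Big\}.
\]
This set is convex and does not depend on $\tau$. The admissible values of $v$ therefore form an interval. With $\Psi(\tau,v)=\int_v^\infty e^{-\tau z-z^2/2}dz$, we obtain
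\[
\Lambda_G(\tau)=\frac m{(2\pi)^{r/2}}E\Big[1_G\int\!\!\int_0^\infty F_{t,\eta}(\tau)e^{-|\eta|^2/2}\,dt\,d\eta\Big],
\]
where
\[
F_{t,\eta}(\tau)=\sup_{u,u'\in\mathcal C(t,\eta)}\{\Psi(\tau,v_u(\tau))-\Psi(\tau,v_{u'}(\tau))\},
\]
and $F_{t,\eta}=0$ if $\mathcal C(t,\eta)$ is empty.

The function $v=v_u(\tau)$ is affine, with slope $\nu=\sum_iu_i\le C\tau_0v/\Delta_0$. Since $\Delta_0\le\tau_0^2$,
\begin{align*}
0\le\frac{d^2}{d\tau^2}\Psi(\tau,v_u(\tau))&=\int_v^\infty z^2e^{-\tau z-z^2/2}dz+\{2\nu v+\nu^2(\tau+v)\}e^{-\tau v-v^2/2}\\
&\le C\tau_0\Delta_0^{-2}e^{-\tau v/2}.
\end{align*}
Let $v_*(t,\eta)$ be the infimum of $v_u(\tau_1)$ over $\mathcal C(t,\eta)$. Then $\tau v_u(\tau)\ge\tau_1v_*$ throughout the range. A supremum of convex functions is convex, so
\[
F_{t,\eta}(\tau)+C\tau_0\Delta_0^{-2}e^{-\tau_1v_*/2}(\tau-\tau_0)^2
\]
is convex in $\tau$.

If $v_*(t,\eta)<z$, then \eqref{eq:reduce} at $\tau_1$ gives $t\le2(z/\tau_1)^\alpha W$ and $|\eta|\le z\sigma M$. Hence
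\[
\int\!\!\int e^{-\tau_1v_*/2}\,dt\,d\eta=\int_0^\infty\frac{\tau_1}2e^{-\tau_1z/2}\,\mathrm{Leb}\{v_*<z\}\,dz\le CW(\sigma M)^{r-1}\tau_0^{-2\alpha-r+1}.
\]
Now $E[1_GWM^{r-1}]\le C$, and $\Lambda(y_0)\asymp m\tau_0^{-r-2\alpha}\sigma^{r-1}$. Consequently
\[
\Lambda_G(\tau)+C\Lambda(y_0)(\tau_0/\Delta_0)^2(\tau-\tau_0)^2
\]
is convex. Equivalently, $\Lambda_G(\tau(x))/\Lambda_G(\tau_0)+Cx^2$ is convex in $x$, with a fixed $C$.

By \eqref{eq:Q} and \eqref{eq:LG}, these convex functions converge pointwise to the differentiable function $Q(x)+Cx^2$. Their slopes over any intervals shrinking to $0$ therefore converge to $Q'(0)$. The value $y_0+h$ corresponds to $x\sim h/\Delta_0$. Together with \eqref{eq:LG}, this proves \eqref{eq:slope} along the chosen sequence. Every sequence has a subsequence of this kind, so \eqref{eq:slope} holds uniformly.

\smallskip
{\it Step 3: the total variation distance.}
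Now let $y$ be as in the statement of the theorem. Under $\Pi$, the variable $\mathcal G=|\theta-\hat\theta|^2/2$ has the gamma law with shape $d/2$ and scale one. The density $d\Pel/d\Pi$ is proportional to $\Lambda(y+\mathcal G)/\Lambda(y)$.

Summing \eqref{eq:slope} over steps of length at most one gives $\Lambda(y+h)/\Lambda(y)=1-h\gamma+o(\gamma)$ for each fixed $h\ge0$. It also gives $|\log\Lambda(y+h)-\log\Lambda(y)|\le C(1+h)/\Delta$ for all $h\ge0$. For large $\Delta$ we therefore have $\gamma^{-1}|\Lambda(y+h)/\Lambda(y)-1|\le C(1+h)e^{h/2}$, which is integrable under the gamma law. By dominated convergence,
\[
\tv(\Pel,\Pi)=\frac12E_\Pi\Big|\frac{d\Pel}{d\Pi}-1\Big|\sim\frac\gamma2E|\mathcal G-d/2|=c_d\gamma.
\]
Since $\log(1/q)\sim\Delta$, the bound \eqref{eq:trade} and its case of equality follow.\hfill$\square$

\end{document}
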